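# Sequential Rule-out Testing under Unknown Dependence via Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnostic tests are often studied one at a time but used in sequence. We study sequential testing for a binary outcome and a binary referral decision when the accuracy of each of $M$ tests is known and their dependence is arbitrary. This is all that can be identified when no retrospective record contains two optional tests. When testing costs are counted on disease-free patients, we solve the minimax problem over all deterministic adaptive policies. An optimal policy orders tests by increasing cost, uses only the latest result, and is found by one shortest-path computation. Randomization can improve the guarantee, but by no more than dividing all test costs by $e$. It gives no improvement when tests must be taken in a prescribed order without skipping. When costs are counted on every patient, we obtain the exact minimax value for two tests and, for any $M$, an approximation with relaxed cost and loss. We also give a doubly robust learning procedure that requires positivity only for the first test.

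## 1 Introduction

A patient with an abnormal screening result may be offered several further tests before an invasive procedure. In prostate cancer, blood markers, urine markers and imaging can each be used to avoid a biopsy. The evidence on these tests often comes from different cohorts, or from clinics that order just one of them. It shows how each test relates to disease, but not how the tests relate to each other. Conditional independence is a convenient way to fill this gap, and it can be seriously misleading (Vacek, 1985).

Methods for learning sequential testing policies rely on joint measurements. Cai et al. (2025) use complete records. Zhou et al. (2026) allow history-dependent missingness and develop a doubly robust Q-learning method, COST-Q. They assume that every continuation from one test to another has probability bounded away from zero. Related positivity conditions underlie the evaluation of feature acquisition policies (von Kleist et al., 2023). If a second test is never ordered, the continuation contrasts are not identified at any sample size. One can still ask which policy has the best guarantee over all joint distributions compatible with the records.

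The closest earlier result is due to de Oliveira, Ishii and Lin (2026). For free information sources, two states and two actions, they show that using only the best source is minimax. Costs change the problem, because a cheap test can spare some patients an expensive one. Guo, Wu and Yiu (2026) study the worst-case cost of searching for a first success when only marginal success rates are known. Tan and Nagarajan (2026) study independent tests whose probabilities lie in intervals. Agrawal et al. (2012) treat optimization under worst-case dependence more generally. To our knowledge, the minimax problem with costly, fallible tests and adaptive ordering has not been solved.

In this paper we solve it for deterministic policies, under a loss that counts missed disease, unnecessary referrals and tests performed on disease-free patients. Although a policy may be any decision tree, the optimum is attained by a *rule-out ladder*, a cascade in which the cutoff for each test is set by the cost of the next step. Cascades and risk thresholds are familiar devices (Pauker and Kassirer, 1980; Viola and Jones, 2004). Our contribution is the matching lower bound: no deterministic rule for combining results or choosing the next test has a better guarantee. We then bound the benefit of randomization, treat costs charged to all patients, and learn the policy from single-test records.

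## 2 Method

We first describe what the records identify, then construct the policy and its estimator.

### 2.1 Problem setup

Let $Y\in\{0,1\}$ indicate disease, let $X_0$ be free baseline information, and let $X_1,\dots,X_M$ be optional tests with values in standard Borel spaces. A policy $d$ orders tests adaptively and then refers the patient ($A=1$) or discharges the patient ($A=0$). The decision loss is
$$L=\alpha A(1-Y)+\beta(1-A)Y,\qquad \alpha,\beta>0 .$$
Test $j$ costs $c_j$, with $0\le c_1\le\dots\le c_M\le\min(\alpha,\beta)$. We set $c_0=0$ and $c_{M+1}=\alpha$, and write $C$ for the total cost of the tests ordered.

Except in the discussion of estimation, **all statements are conditional on a fixed value of $X_0$**, which we suppress. Test $0$ is then uninformative. Let $p=\Pr(Y=1)\in(0,1)$. We consider two risks,
$$\mathcal R(d;P)=\mathbb E_P\{L+(1-Y)C\},\qquad \mathcal R^{\rm all}(d;P)=\mathbb E_P(L+C).$$
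The first counts the burden of testing on disease-free patients. The second is the cost-augmented risk of Zhou et al. (2026) for the loss $L$. They differ by at most $p\sum_jc_j$, which is small for a rare disease.

**Data collection and identification.** A record is $(X_0,S_1,X_{S_1},Y)$, where $S_1\in\{0,\dots,M\}$ is the only test ordered.

**Assumption 1 (First-stage MAR and positivity).** $S_1\perp(X_1,\dots,X_M,Y)\mid X_0$, and $\pi_j(X_0)=\Pr(S_1=j\mid X_0)>0$ almost surely for $j=1,\dots,M$.

Under Assumption 1, the law of $(Y,X_j)$ given $X_0$ is identified from the records with $S_1=j$. These laws, the propensities and the law of $X_0$ in turn determine the distribution of a record. The identified set is therefore the set $\Gamma$ of all joint laws of $(Y,X_1,\dots,X_M)$ with the given $(Y,X_j)$ marginals. Define
$$V^{\rm det}=\inf_{d\text{ deterministic}}\ \sup_{P\in\Gamma}\mathcal R(d;P),\qquad V^{\rm rand}=\inf_d\sup_{P\in\Gamma}\mathcal R(d;P),\qquad V^{\rm all}=\inf_d\sup_{P\in\Gamma}\mathcal R^{\rm all}(d;P).$$
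The last two infima include policies that use a random seed independent of the patient.

### 2.2 Rule-out ladders and edge functions

A ladder consists of indices $0=j_0<j_1<\dots<j_t<j_{t+1}=M+1$ and pass rules $u_l(X_{j_l})\in\{0,1\}$ for $l=0,\dots,t$. At rung $l$, the patient is discharged if $u_l=0$ and moves to the next rung otherwise. A patient who passes rung $t$ is referred.

For a pass rule $u$ based on test $j$ and a price $s\ge0$, define the edge loss
$$T_j(u,s)=s(1-Y)u(X_j)+\beta Y\{1-u(X_j)\}.$$
A disease-free patient pays for a rung only after passing the previous one, and a missed case must fail some rung. Hence, for every patient,
$$L+(1-Y)C\le\sum_{l=0}^tT_{j_l}(u_l,c_{j_{l+1}}).\tag{1}$$
Each term on the right involves one test, so its mean is identified. Write $m_j=\Pr(Y=1\mid X_j)$, with $m_0=p$. The smallest mean edge loss is the *edge function*
$$W_j(s)=\mathbb E\min\{s(1-m_j),\ \beta m_j\},$$
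attained by passing the patient when
$$m_j>\frac{s}{s+\beta}.\tag{2}$$
Each $W_j$ is concave and nondecreasing, and $0\le W_j(s)\le W_0(s)=\min\{s(1-p),\beta p\}$. The best bound available from (1) is
$$V(c)=\min_{0=j_0<\dots<j_{t+1}=M+1}\ \sum_{l=0}^tW_{j_l}(c_{j_{l+1}}).\tag{3}$$
This is a shortest-path problem. With $D_0=0$ and
$$D_k=\min_{j<k}\{D_j+W_j(c_k)\},\tag{4}$$
we have $V(c)=D_{M+1}$. The recursion uses $O(M^2)$ evaluations of edge functions.

### 2.3 Estimation strategy

We now restore $X_0$ and write $W_j(s\mid X_0)$ and $V(c\mid X_0)$.

**Step 1: Pass rules.** On one part of the data, estimate $m_j(X_0,X_j)$ from the records with $S_1=j$, and $m_0(X_0)$ from all records. Substituting $\widehat m_j$ and $s=c_k$ in (2) gives a rule $\widehat u_{jk}$. Put $T_{jk}=T_j(\widehat u_{jk},c_k)$ and $\widetilde W_{jk}(X_0)=\mathbb E(T_{jk}\mid X_0)$.

**Step 2: Edge lengths.** On the same part, fit propensities $\widehat\pi_j$ and auxiliary regressions $\overline W_{jk}$. On the remaining records, form
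$$\Phi_{jk}=\overline W_{jk}(X_0)+\frac{\mathbb I(S_1=j)}{\widehat\pi_j(X_0)}\{T_{jk}-\overline W_{jk}(X_0)\}\quad(j\ge1),\qquad \Phi_{0k}=T_{0k}.$$
Regress $\Phi_{jk}$ on $X_0$ to obtain $\widehat W_{jk}$. This is the doubly robust construction used by Kennedy (2023) and Zhou et al. (2026). Under Assumption 1, for $j\ge1$,
$$\mathbb E(\Phi_{jk}\mid X_0)-\widetilde W_{jk}=(\pi_j/\widehat\pi_j-1)(\widetilde W_{jk}-\overline W_{jk}).$$

**Step 3: Policy.** Fix an integer $q\ge1$. For each patient, find the shortest path under $\widehat W_{jk}(X_0)$ among paths with at most $2q$ optional tests. The policy $\widehat d$ follows this path with the rules $\widehat u_{jk}$.

## 3 Theoretical Analysis

We first establish the optimality of ladders, then consider costs on all patients, and finally account for estimation. Proofs are in the Supplementary Material.

### 3.1 Minimax optimality

**Theorem 1 (Exact solution over deterministic policies).** *For every $M$ and all marginal laws,*
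$$V^{\rm det}=V(c).$$
*The minimum is attained by a shortest ladder in (3), with cutoff (2) at $s=c_{j_{l+1}}$ on rung $l$.*

The competitors in Theorem 1 include majority votes, combined risk scores, confirmatory testing, and policies that select the next test from the entire history. None improves on the union bound (1) for the best ladder. When all tests are free, (3) reduces to $\min_jW_j(\alpha)$, the best-source value of de Oliveira, Ishii and Lin (2026).

Next, suppose the tests must be taken in a prescribed order without skipping. Label them in that order, which need not be the order of cost, and let $0=C_0<C_1<\dots<C_M$ be the cumulative costs. At each stage the policy may discharge, refer or continue.

**Theorem 2 (Saddle point for a prescribed order).** *In this setting, the minimax value of $\mathcal R$ over randomized, history-dependent policies is*
$$V^{\rm ord}=\min_{0=j_0<\dots<j_t\le M}\Big\{\sum_{l=0}^{t-1}W_{j_l}(C_{j_{l+1}}-C_{j_l})+W_{j_t}(\alpha)\Big\}.$$
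*It is attained by a deterministic ladder that ignores the results between its rungs. Moreover, there is one law in $\Gamma$ under which every such policy has risk at least $V^{\rm ord}$.*

When the order is free, randomization can strictly help (Section 4). The next result limits the gain, uniformly in $M$.

**Theorem 3 (Value of randomization).** *With $\alpha$ and $\beta$ held fixed,*
$$V(c_1/e,\dots,c_M/e)\le V^{\rm rand}\le V(c_1,\dots,c_M).$$

Thus one deterministic ladder satisfies $\mathbb E_P\{L+(1-Y)C/e\}\le V^{\rm rand}$ for every $P\in\Gamma$. The factor $e$ applies only to test costs, and the decision loss keeps its full weight.

### 3.2 Costs charged to every patient

Let $h_j=\min\{\alpha(1-m_j),\beta m_j\}$. Then $R_j=\mathbb Eh_j=W_j(\alpha)$ is the Bayes risk of test $j$ alone.

**Theorem 4.** *(a) If $M=2$, then*
$$V^{\rm all}=\min\big\{R_0,\ \ c_1+R_1,\ \ c_2+R_2,\ \ c_1+\mathbb E\min(h_1,c_2)+R_2\big\},$$
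*and a deterministic policy attains this value.*

*(b) For every $M$ and $\delta\in(0,1)$, two shortest-path computations yield a deterministic policy with*
$$\sup_{P\in\Gamma}\mathbb E_P\Big(L+\frac{\delta}{2e}\,C\Big)\le\frac{V^{\rm all}}{1-\delta}.$$

The last term in (a) corresponds to ordering test 1 and, when $h_1>c_2$, acting on test 2 instead. The policy in (b) interleaves a rule-out ladder and a rule-in ladder that end at a common test.

### 3.3 From estimated edges to the learned policy

Only a few tests are needed, however many are available.

**Proposition 1 (Short ladders).** *For every integer $q\ge1$, some ladder with at most $2q$ optional tests has length at most $V(c)+\alpha2^{1-q}$.*

**Theorem 5 (Oracle inequality).** *Treat the fitted functions of Section 2.3 as fixed, and define*
$$\epsilon_m=\mathbb E\max_j\mathbb E(|\widehat m_j-m_j|\mid X_0),\qquad \epsilon_W=\mathbb E\max_{j<k}|\widehat W_{jk}-\widetilde W_{jk}|.$$
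*Under every joint law with the identified conditional marginals, the policy $\widehat d$ satisfies*
$$\mathbb E\{L+(1-Y)C\}\le\mathbb EV(c\mid X_0)+\alpha2^{1-q}+(2q+1)\{(\alpha+\beta)\epsilon_m+2\epsilon_W\}.$$

The errors add along the path. No products of propensities arise, and no regression uses the fitted value of a later stage.

**Corollary 1 (Convergence rate).** *Suppose there are no baseline covariates, each test is real-valued with $m_j$ nondecreasing, and $n$ independent records are available for each test. Choose the cutoffs and a ladder of at most $2q$ tests to minimize the sum of the empirical edge losses. With probability at least $1-\eta$, the resulting policy satisfies*
$$\sup_{P\in\Gamma}\mathcal R(\widehat d;P)-V^{\rm det}\le\alpha2^{1-q}+4(2q+1)(\alpha+\beta)\sqrt{\frac{\log(2M/\eta)}{2n}}.$$

Taking $q=\lceil\log_2n\rceil$ gives the rate $n^{-1/2}$, up to logarithmic factors in $n$ and $M$.

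## 4 Worked Examples

Both examples are exact calculations for the risk $\mathcal R$ with $p=1/2$.

**Scenario 1: the value of sequencing.** Let $\alpha=\beta=2^{M+1}$. Test $j$ is binary, with sensitivity $1$, false-positive rate $2^{-j}$ and cost $2^j$. Every edge of the ladder through all the tests has length $1$, so its guaranteed risk is at most $M+1$.

Now consider a fixed panel ordered at once, with most accurate member $j$. By the best-source theorem quoted in Section 1, its worst-case risk is at least $(2^j+\alpha2^{-j})/2\ge2^{(M+1)/2}$. The empty panel has risk $2^M$. Sequencing can therefore give an exponentially better guarantee without any joint data.

**Scenario 2: the value of randomization.** Let $\alpha=4$ and $\beta=3$, with three binary tests.

| Test | Cost | False-positive rate | Sensitivity |
|---|---|---|---|
| 1 | 0 | 1/2 | 2/3 |
| 2 | 1 | 1/2 | 1 |
| 3 | 2 | 1/4 | 1 |

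Recursion (4) gives $(D_1,D_2,D_3,D_4)=(0,\tfrac12,1,\tfrac32)$, so $V^{\rm det}=3/2$. Consider the following policy, which starts with test 1.

- If $X_1=0$, discharge with probability $1/3$. Otherwise run test 2 and then test 3, discharging at the first negative result and referring if there is none.
- If $X_1=1$, follow test 2 alone with probability $1/3$, and test 3 alone otherwise.

Given results $x$, the mean of $C+\alpha A$ is at most $\frac23+x_1+\frac43x_2+\frac83x_3$. This averages to $5/2$ among disease-free patients. A case is missed with probability $1/9$. Hence $V^{\rm rand}\le\frac12(\frac52+\frac13)=\frac{17}{12}<\frac32$, and Theorem 1 does not extend to randomized policies.

## 5 Discussion and Conclusion

When records contain one optional test each, backward induction has no identified target, but the minimax problem has an explicit solution. For a binary decision with costs counted on disease-free patients, a shortest ladder is optimal among all deterministic policies. Its guarantee can be estimated from the available records and holds under every form of dependence.

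The results have several limits. A minimax policy cannot exploit complementarity between tests, so joint data remain valuable. We do not treat cross-entropy or squared-error loss. For costs on all patients and $M>2$, we prove only the approximation in Theorem 4(b). We also do not know whether the constant $e$ in Theorem 3 is sharp. A natural next problem is the case in which some pairs of tests have been observed together and others have not.

## Supplementary Material

### S.1 Preliminaries

Patients with $Y=0$ are called controls. We use two classical results.

**Duality (Kellerer, 1984).** Let $\mu_1,\dots,\mu_M$ be probability measures on standard Borel spaces, and let $F$ be a bounded Borel function on their product. The supremum of $\int F$ over couplings of the $\mu_j$ equals the infimum of $\sum_j\int\phi_j\,d\mu_j$ over integrable functions with $F(x)\le\sum_j\phi_j(x_j)$ everywhere. For finite spaces this is linear programming duality.

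**Comparison of experiments (Blackwell, 1953).** Let $Z$ and $X$ be tests for the same binary $Y$. If the edge function of $Z$ is everywhere at most that of $X$, then $X$ is a garbling of $Z$. That is, a Markov kernel not depending on $Y$ carries the law of $Z$ given $Y$ to the law of $X$ given $Y$.

We also use the following representation. A similar one defines surrogate costs in Pandora's box problems (Chawla et al., 2024).

**Lemma S1.** *Let $F:[0,\infty)\to[0,\infty)$ be bounded, concave and nondecreasing, with $F(s)\le as$. There is a nonincreasing function $\zeta:(0,a)\to[0,\infty)$ such that*
$$F(s)=\int_0^a\min\{\zeta(u),s\}\,du.$$

*Proof.* The right derivative $F'$ is nonincreasing, is at most $a$, and tends to zero. Put $\zeta(u)=\sup\{s:F'(s)>u\}$, with $\sup\emptyset=0$. The set $\{u:\zeta(u)>s\}$ has measure $F'(s)$ for almost every $s$. Integrate in $s$. ∎

### S.2 Proof of Theorem 1

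Inequality (1) gives $V^{\rm det}\le V:=V(c)$. We prove the reverse inequality.

**Step 1: a potential.** The distances $D_j$ are nondecreasing in $j$. Indeed, for $1\le j\le k$, a path to $k$ contains an edge from some $i<j$ to some $i'\ge j$, and $W_i(c_{i'})\ge W_i(c_j)$. Define
$$D(s)=\min_{0\le i\le M}\{D_i+W_i(s)\},\qquad F=\min(D,V).$$
By (4) and monotonicity, $D(c_j)\ge D_j$. Therefore $W_j(s)\ge D(s)-D(c_j)$, and hence $W_j(s)\ge\{F(s)-F(c_j)\}_+$.

The function $F$ satisfies Lemma S1 with $a=1-p$, and it equals $V$ on $[\alpha,\infty)$. The resulting $\zeta$ thus satisfies $0\le\zeta\le\alpha$, $\int\zeta=V$, and
$$W_j(s)\ge\int_0^{1-p}\big[\min\{\zeta(u),s\}-c_j\big]_+\,du.\tag{S1}$$

**Step 2: dual bounds for an arbitrary policy.** Fix a deterministic policy. On the vector of results $x$, let $K(x)=C+\alpha A$ and $N(x)=1-A$. The couplings for controls and for cases can be chosen separately. By duality, the worst-case risk is the infimum of
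$$B=(1-p)\phi_0+\beta p\,\psi_0+\sum_{j=1}^M\mathbb E\{(1-Y)\phi_j(X_j)+\beta Y\psi_j(X_j)\}$$
over constants $\phi_0,\psi_0$ and functions $\phi_j,\psi_j$ satisfying
$$K(x)\le\phi_0+\sum_{j=1}^M\phi_j(x_j),\qquad N(x)\le\psi_0+\sum_{j=1}^M\psi_j(x_j)\qquad\text{for all }x.\tag{S2}$$

These inequalities force each function to be bounded below. Moving constants into $\phi_0$ and $\psi_0$, we may assume $\inf\phi_j=\inf\psi_j=0$ for $j\ge1$. Then $\phi_0,\psi_0\ge0$. Truncating $\phi_j$ at $\sup K$ and $\psi_j$ at $1$ preserves (S2) and does not increase $B$. It suffices to show that $B\ge V$ after these reductions.

**Step 3: the contribution of one test.** For $z\ge0$, put
$$f_j(z)=\inf_{x_j}\{\phi_j(x_j)+z\psi_j(x_j)\}.$$
This function is concave and nondecreasing. It is at most $z$ because $\inf\phi_j=0$ and $\psi_j\le1$. It is bounded because $\inf\psi_j=0$ and $\phi_j$ is bounded. By Lemma S1, $f_j(z)=\int_0^1\min\{s_j(v),z\}\,dv$ for some function $s_j$. Consequently,
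$$\begin{aligned}
\mathbb E\{(1-m_j)\phi_j+\beta m_j\psi_j\}
&\ge\mathbb E\Big\{(1-m_j)\,f_j\Big(\frac{\beta m_j}{1-m_j}\Big)\mathbb I(m_j<1)\Big\}\\
&=\int_0^1W_j\{s_j(v)\}\,dv\\
&\ge\int_0^{1-p}\big[f_j\{\zeta(u)\}-c_j\big]_+\,du .
\end{aligned}\tag{S3}$$
The last line uses (S1) and Jensen's inequality in $v$.

**Step 4: a case and a control with the same observed results.** Fix $z\in[0,\alpha]$ and $\epsilon>0$. For each $j$, choose $x_j$ with $\phi_j(x_j)+z\psi_j(x_j)\le f_j(z)+\epsilon$. Let $J$ be the set of tests that the policy orders on $x$.

Since the policy is deterministic, changing coordinates outside $J$ changes neither $K$ nor $N$. Take the infimum over these coordinates separately in the two inequalities of (S2). This gives
$$K(x)+zN(x)\le\phi_0+z\psi_0+\sum_{j\in J}\{f_j(z)+\epsilon\}.$$
The policy either refers or discharges, and $z\le\alpha$. The left side is therefore at least $\sum_{j\in J}c_j+z$. Subtracting the costs, bounding the sum over $J$ by the sum of positive parts, and letting $\epsilon\to0$ yields
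$$z\le\phi_0+z\psi_0+\sum_{j=1}^M\{f_j(z)-c_j\}_+.$$
Set $z=\zeta(u)$ and integrate over $(0,1-p)$. By (S3) and $\int\zeta=V\le W_0(\alpha)\le\beta p$, we obtain $V\le B$. ∎

### S.3 Proof of Theorem 2

Write $V=V^{\rm ord}$. The upper bound follows from (1), with increments of cumulative cost as prices. We construct a least favorable law.

**Step 1: a potential.** In this proof, let $D_0=0$, $D_k=\min_{j<k}\{D_j+W_j(C_k-C_j)\}$, and
$$D(s)=\min_{j:\,C_j\le s}\{D_j+W_j(s-C_j)\}.$$
Then $D(C_j)=D_j$ and $V=\min_j\{D_j+W_j(\alpha)\}$. Between consecutive points $C_j$, and beyond $C_M$, the function $D$ is a minimum of concave nondecreasing functions. At $C_j$, the new branch enters at the current value of the minimum, so the slope cannot increase. Thus $D$ is concave and nondecreasing. Also $D\le W_0$, and $D(s)\ge V$ for $s\ge C_M+\alpha$.

Apply Lemma S1 to $F=\min(D,V)$ with $a=1-p$, and put $g_j=(\zeta-C_j)_+$. Then $\int\zeta=V$, and
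$$\int\min(g_j,s)=F(C_j+s)-F(C_j)\le W_j(s),\qquad\int g_j=V-F(C_j)\le W_j(\alpha).\tag{S4}$$

Let $b_j$ be the largest $b\in[0,1-p]$ with $\int_0^bg_j\ge\alpha b$. The sequence $b_j$ is nonincreasing. Since $g_j$ is nonincreasing and $\int g_j\le V\le\alpha(1-p)$,
$$\int_0^{b_j}g_j=\alpha b_j,\qquad g_j(u)\le\alpha\quad\text{for }u>b_j.\tag{S5}$$
Pooling an upper tail at its mean in this way is the device of Azéma and Yor (1979).

**Step 2: the law.** Index controls by $u\in(0,1-p)$, with Lebesgue measure. Index some of the cases by pairs $(u,v)$ with $0<v<\zeta(u)$, with measure $du\,dv/\beta$. Their total mass is $V/\beta\le p$.

Define signals $Z_0,\dots,Z_M$ as follows. Control $u$ has $Z_j=\max(u,b_j)$. Case $(u,v)$ has the same signal if $v>C_j$, and a special value $\star$ otherwise. All remaining cases always have signal $\star$. By (S5), the edge function of $Z_j$ is
$$W_j^*(s)=b_j\min(\alpha,s)+\int_{b_j}^{1-p}\min(g_j,s).$$

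Let $\gamma\le\alpha$ be the right limit of $g_j$ at $b_j$, or zero if $b_j=1-p$. We check that $W_j^*\le W_j$ on three ranges.

- For $s\le\gamma$, we have $W_j^*(s)=\int\min(g_j,s)\le W_j(s)$ by (S4).
- For $s\ge\alpha$, we have $W_j^*(s)=\int g_j\le W_j(s)$ by (S4).
- On $[\gamma,\alpha]$, the function $W_j^*$ is linear and $W_j$ is concave, so the inequality follows from the endpoints.

By Blackwell's theorem, we can generate each $X_j$ from $Z_j$ and independent noise. This defines a law in $\Gamma$.

**Step 3: the risk.** Condition on this noise and on the seed of the policy. The policy is now a deterministic stopping rule for the signals. Suppose control $u$ stops at stage $j$. The cases $(u,v)$ with $v>C_j$ have the same signals through stage $j$, so they receive the same decision.

- If control $u$ is discharged, the risk attached to $u$ has density at least $C_j+g_j(u)\ge\zeta(u)$.
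- If it is referred and $u>b_j$, the density is at least $C_j+\alpha\ge\zeta(u)$, by (S5).
- If it is referred and $u\le b_j$, then all controls in $(0,b_j]$ share its history and are referred at stage $j$. Together they contribute $b_j(C_j+\alpha)=\int_0^{b_j}(C_j+g_j)\ge\int_0^{b_j}\zeta$.

At most one group of the third kind exists, since any two would overlap. The total risk is therefore at least $\int\zeta=V$. ∎

### S.4 Proof of Theorem 3

The upper bound follows from (1). All the values are continuous in the costs, so we may assume $0<c_1<\dots<c_M$.

Any policy can be simulated in the ordered model with $C_j=c_j$: when it requests test $j$, advance to stage $j$ unless that stage has been reached. The simulation pays the largest cost requested, which is at most the sum. Hence $V^{\rm rand}\ge V^{\rm ord}$ by Theorem 2.

Take a ladder attaining $V^{\rm ord}$, with pass rules $u_l$. Put $\rho_l=\Pr(Y=0,u_l=1)$ and $\gamma=c_{j_t}$. Let $\rho(s)=\rho_l$ on $[c_{j_l},c_{j_{l+1}})$ for $l<t$. Then
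$$V^{\rm ord}=G+\int_0^\gamma\rho(s)\,ds,\qquad G=\alpha\rho_t+\beta\sum_{l=0}^t\Pr(Y=1,u_l=0).$$

We thin this ladder using the random geometric grid of online bidding (Chrobak et al., 2008). Let $s_i=e^{i+\xi}$ for $i\in\mathbb Z$, with $\xi$ uniform on $[0,1]$. Keep rung $t$, and keep each rung $l<t$ whose interval $[c_{j_l},c_{j_{l+1}})$ contains a grid point. Rung $0$ is always kept. Leave the pass rules unchanged, so that the term $G$ can only decrease.

If $s_i$ is the last grid point in the interval of a kept rung $l<t$, the next kept rung costs at most $es_i$. At costs $c/e$, the mean of the bound (1) for the thinned ladder is therefore at most
$$G+\sum_{i:\,s_i<\gamma}s_i\,\rho(s_i).$$
Its expectation over $\xi$ is $G+\int_0^\gamma\rho=V^{\rm ord}$. Thus $V(c/e)\le V^{\rm ord}\le V^{\rm rand}$. ∎

### S.5 Proof of Theorem 4

**Part (a).** The first three terms are attained by using no test or a single test. The fourth bounds the risk of the policy described after the theorem, because the loss of test 2 on any subgroup is at most $R_2$.

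For the lower bound, let $\{j,k\}=\{1,2\}$. Let $w(X_j)$ satisfy $0\le w\le h_j$ and $\mathbb Ew=R_k$, and let $A_k$ be the Bayes decision based on $X_k$. We claim that some law in $\Gamma$ makes $A_k$ a Bayes decision given both tests, with conditional loss $w(X_j)$ given $X_j$.

Let $\theta$ be the fraction of $R_k$ due to false positives, chosen arbitrarily in $[0,1]$ if $R_k=0$. Set
$$\alpha\Pr(Y=0,A_k=1\mid X_j)=\theta w,\qquad\beta\Pr(Y=1,A_k=0\mid X_j)=(1-\theta)w.$$
This is feasible because $w\le h_j$, and it gives the correct law of $(Y,A_k)$.

For $i\in\{j,k\}$, define the measures
$$\nu_i=\beta\Pr(Y=1,A_k=0,X_i\in\cdot),\qquad \sigma_i=\alpha\Pr(Y=0,A_k=0,X_i\in\cdot)-\nu_i.$$
Here $\sigma_k\ge0$ because $A_k$ is Bayes. Also $\sigma_j\ge0$, since its density with respect to the law of $X_j$ is $\alpha(1-m_j)-w$. The total masses do not depend on $i$. Choose couplings $\nu$ of $(\nu_j,\nu_k)$ and $\sigma$ of $(\sigma_j,\sigma_k)$. On $\{A_k=0\}$, assign the measure $\nu/\beta$ to cases and $(\nu+\sigma)/\alpha$ to controls. Discharge is then Bayes on this event. On $\{A_k=1\}$, exchange the roles of cases and controls, using $\beta m_j-w\ge0$. This proves the claim.

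If $R_1<R_2$, apply the claim with $k=1$ and $w=h_2R_1/R_2$. Any policy that starts by ordering a test then has risk at least $c_1+R_1$.

If $R_2\le R_1$, take $k=2$. By interpolation, choose $w\in[0,h_1]$ with mean $R_2$ that lies either everywhere above or everywhere below $(h_1-c_2)_+$. Starting with test 2 gives risk at least $c_2+R_2$. Starting with test 1 gives at least $c_1+\mathbb E\min(h_1,c_2+w)$. This equals $c_1+R_1$ in the first situation and $c_1+\mathbb E\min(h_1,c_2)+R_2$ in the second.

Ordering no test gives risk at least $R_0$. Averaging over the seed extends these bounds to randomized policies.

**Part (b).** Write $W_j(a,b)=\mathbb E\min\{a(1-m_j),bm_j\}$, which is homogeneous of degree one. Put $\gamma_k=\delta c_k/e$. For $0\le k\le M$, let $D_k^-$ and $D_k^+$ be the shortest-path distances from $0$ to $k$ with edge lengths $W_j(\gamma_k,\beta)$ and $W_j(\alpha,\gamma_k)$, respectively. As in S.2, both sequences are nondecreasing. Define
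$$U=\min_{0\le k\le M}(D_k^-+D_k^++R_k).$$

*The policy.* Take a minimizing $k$. The first path defines a ladder that can discharge early, and the second a ladder that can refer early. Complete both with the Bayes decision of test $k$. Let $K^-$ and $K^+$ be their test costs when run separately.

Interleave the ladders, always advancing the one whose own cumulative cost after the step would be smaller. Adopt the first decision reached. While both ladders are active, every step taken leaves its ladder at cumulative cost at most $\min(K^-,K^+)$. Hence
$$C\le2\min(K^-,K^+)\le2\{(1-Y)K^-+YK^+\}.$$
A wrong decision is an early error of one ladder or an error of test $k$. Bounding $K^\pm$ as in (1) gives $\mathbb E_P\{L+\delta C/(2e)\}\le U$ for every $P\in\Gamma$. It remains to prove $V^{\rm all}\ge(1-\delta)U$.

*Splitting the risk.* Let $i$ be the last index with $D_i^-+D_i^+\le U$. Choose $U^-+U^+=U$ with $U^\pm\ge D_i^\pm$, and with $U^\pm\le D_{i+1}^\pm$ if $i<M$. Put $r_j^\pm=(U^\pm-D_j^\pm)_+$. For $j\le i$, the definition of $U$ gives $r_j^-+r_j^+\le R_j$. For $j>i$, both terms vanish, so the same inequality holds.

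*Splitting the edge functions.* For $0\le a\le\alpha$, define
$$G_j(a)=\min\{r_j^-,\ W_j(a,\beta)-(1-\delta)r_j^+a/\alpha\},$$
and put $G_j(a)=r_j^-$ for $a>\alpha$. Since $G_j(0)=0$ and $G_j(\alpha)=r_j^-$, this function is concave and nondecreasing.

Let $w=\min\{r_j^-,W_j(\delta a,\beta)\}$. Concavity between $\delta a$ and $\alpha$ gives
$$W_j(a,\beta)\ge w+\frac{(1-\delta)a}{\alpha-\delta a}(R_j-w)\ge w+(1-\delta)r_j^+\frac a\alpha .$$
Thus $G_j(a)\ge\min\{r_j^-,W_j(\delta a,\beta)\}$. Set $W_j^-(a,\beta)=\min\{G_j(a),G_0(a)\}$. For $j<k$, it follows that
$$W_j^-(c_k/e,\beta)\ge\min(D_k^-,U^-)-\min(D_j^-,U^-),\qquad W_j^-(\alpha,\beta)=r_j^-.$$
Summing along a path shows that every rule-out ladder for $W^-$, at costs $c/e$, has length at least $U^-$.

Define $W_j^+(\alpha,b)$ symmetrically, and extend both functions by homogeneity. For $a\le\alpha$ we have $W_j^+(a,\beta)=r_j^+a/\alpha$. Hence $W_j^-+(1-\delta)W_j^+\le W_j$ at these arguments. The symmetric inequality covers the remaining price ratios, so
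$$(1-\delta)(W_j^-+W_j^+)\le W_j.\tag{S6}$$

*Splitting the population.* Form two subpopulations, labeled $-$ and $+$, with control and case masses
$$(1-\delta)\lim_{a\downarrow0}\frac{W_0^\pm(a,\beta)}{a}\qquad\text{and}\qquad(1-\delta)\lim_{b\downarrow0}\frac{W_0^\pm(\alpha,b)}{b}.$$
By (S6) with $j=0$, they fit disjointly inside the population. The uninformative test on each has edge function at least $(1-\delta)W_0^\pm$.

Since $W_j^-\le W_0^-$, the function $(1-\delta)W_j^-$ is the edge function of a test on the first subpopulation. To construct this test, apply Lemma S1. Give signal $u$ control mass $du$ and case mass $\zeta(u)\,du/\beta$, and give the remaining cases a separate signal. The same construction, with the classes exchanged, applies to the second subpopulation.

Let $Z_j$ report the subpopulation and this signal, and let it reveal $Y$ for everyone else. By (S6), $X_j$ is a garbling of $Z_j$. Any policy is therefore a randomized policy based on the $Z_j$.

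Apply Theorem 3 within the first subpopulation, ignoring test costs on cases. Apply it within the second with the classes exchanged. The two couplings can be chosen separately, so the worst-case risk is at least $(1-\delta)(U^-+U^+)=(1-\delta)U$. ∎

### S.6 Proofs for Section 3.3

**Proof of Proposition 1.** Take a shortest ladder and write $\gamma_l=c_{j_l}$. Let $a\le t$ be the last index with $\gamma_a\le\alpha2^{-q}$. For $a\le l\le t$, put $\omega_l=W_{j_l}(\gamma_{l+1})/\gamma_{l+1}\le1$.

For $a<l\le t$, deleting rung $l$ cannot shorten the path. By concavity,
$$\omega_{l-1}\gamma_l+\omega_l\gamma_{l+1}\le W_{j_{l-1}}(\gamma_{l+1})\le\omega_{l-1}\gamma_{l+1}.$$
Thus $\omega_l\le(1-\gamma_l/\gamma_{l+1})\,\omega_{l-1}$. In particular $\omega_l$ is nonincreasing, and either $\gamma_{l+1}\ge2\gamma_l$ or $\omega_l\le\omega_{l-1}/2$.

Let $b\ge a$ be the first index with $\omega_b\le2^{-q}$, or $b=t$ if there is none. Among $a<l<b$, each of the two alternatives occurs fewer than $q$ times. Hence $b-a+1\le2q$.

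Keep rung $0$ and rungs $a,\dots,b$. A new first edge has length $W_0(\gamma_a)\le\alpha2^{-q}$. If $b<t$, the new last edge has length $W_{j_b}(\alpha)\le\alpha\omega_b\le\alpha2^{-q}$. All other edges belong to the original path. ∎

**Proof of Theorem 5.** If $\widehat u_{jk}$ differs from the optimal rule (2), its conditional excess loss is
$$|(\beta+c_k)m_j-c_k|\le(\alpha+\beta)|\widehat m_j-m_j|.$$
Therefore $\widetilde W_{jk}\le W_j(c_k\mid X_0)+(\alpha+\beta)\mathbb E(|\widehat m_j-m_j|\mid X_0)$.

By (1), the conditional risk of $\widehat d$ is at most the $\widetilde W$-length of its path, under any dependence. Compare this path with the one from Proposition 1. Both have at most $2q+1$ edges, and the selected path is no longer under $\widehat W$. Its $\widetilde W$-length thus exceeds that of the comparison path by at most $2(2q+1)\max_{j<k}|\widehat W_{jk}-\widetilde W_{jk}|$. Apply the preceding bound to the edges of the comparison path and average over $X_0$. ∎

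**Proof of Corollary 1.** Under the map $(y,x)\mapsto y+(1+e^{-x})^{-1}$, the events that enter the edge loss of a cutoff rule become intervals. Put $\epsilon=\{\log(2M/\eta)/(2n)\}^{1/2}$. By Massart (1990), an empirical distribution function has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$.

A union bound shows that, with probability at least $1-\eta$, every edge loss at every cutoff is estimated within $2(\alpha+\beta)\epsilon$. The edges leaving $0$ are covered by any one of the $M$ samples. Since each $m_j$ is nondecreasing, the optimal rules (2) are cutoff rules. Comparing the selected ladder with that of Proposition 1, and using (1) and Theorem 1, gives the result. ∎
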